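\documentclass[10pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage{indentfirst}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}

\title{The Price of Positivity in Tensor Product Approximations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many tensor products of non-negative factors are needed to approximate a smooth non-negative function of $d$ variables to uniform accuracy $\eps$. Without the sign constraint, the worst case over $C^s$ is of order $\eps^{-(d-1)/s}$. For images ($d=2$) we construct a positive multi-level analysis which attains this order for every $s$. For many variables we show that the answer changes at $s=2$, $3$ and $4$. If $2<s\le 4$, the exponent of $1/\eps$ is $d/s-\min(1,4-s)/s^2+O(1/d)$. If $s>4$, it is $d/4+O(1)$, and one polynomial of degree four already needs this many terms. In high dimension, non-negative factorizations thus saturate at order four, twice the order of positive linear schemes.
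\end{abstract}

\noindent{\footnotesize {\bf Mathematics Subject Classification (MSC2020)}: 15A23, 15A69, 41A25, 41A29, 41A63.}

\noindent{\footnotesize {\bf Keywords}: Non-negative factorization, Tensor products, Multi-level analysis, Saturation, Lower bounds}

\section{Introduction to non-negative tensor product approximations}\label{sec1}

Non-negative matrix factorization (NMF) describes data as a sum of parts that cannot cancel one another. It goes back to \cite{PT,LS} and is widely used for feature extraction and clustering \cite{Ding}. Its version for arrays with several indices amounts to fitting a mixture of product distributions \cite{LC}, and is used in density estimation \cite{VL}. Chow, Ito and Zou \cite{CIZ} asked how effective such approximations are in terms of the number $p$ of tensor products. For unstructured $N\times N$ data they suggested $p\sim\sqrt{N/\log N}$ by a probabilistic argument. They also proposed a multi-level analysis (MLA), intended to provide the multi-resolution property of wavelets with a positive basis. Here we study their question for data of prescribed smoothness.

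A \emph{positive product} is a function $u_1(x_1)\cdots u_d(x_d)$ with all $u_i\ge0$. For a continuous $f\ge0$, let $p_+(f,\eps)$ be the least $p$ for which
\begin{equation}\label{model}
\sup_{x\in[0,1]^d}\Big|f(x)-\sum_{j=1}^p u_{j1}(x_1)\cdots u_{jd}(x_d)\Big|\le\eps,\qquad u_{ji}\ge0 .
\end{equation}
Sampling on a fine grid makes the factors step functions at an arbitrarily small loss of accuracy, so \eqref{model} is also a problem about finely sampled arrays. Write $s=k+\alpha$ with $k$ an integer and $0<\alpha\le1$. We set $C^s=C^{k,\alpha}$ and let $[f]_s$ be the H\"older constant of $\nabla^kf$. For $d\ge2$ define
\[
\F^s_d=\{f\in C^s(\R^d): f\ge0,\ \|f\|_{C^s}\le1\},\qquad p_+(s,d,\eps)=\sup_{f\in\F^s_d}p_+(f,\eps).
\]

The benchmark is the same quantity $p_\pm(s,d,\eps)$ for factors of arbitrary sign, as in the singular value decomposition (SVD). It is of order $\eps^{-(d-1)/s}$. Multilinear interpolation attains this order with positive products when $s\le2$, but it gains nothing from further smoothness. This barrier at order two is classical for positive linear operators \cite{Kor,NW} and for splines with non-negative coefficients \cite{dBD}; see \cite{KS} for its role in finite elements. The difficulty lies near the zeros of $f$. Multi-level and recursive algorithms for NMF were developed in \cite{GG1,GG2}. Gaps between rank and non-negative rank are known from the theory of extended formulations, see, e.g., \cite{Faw,KSZ}. We know of no earlier result that gives the growth of $p_+(s,d,\eps)$ for any $s>2$.

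We shall prove (Theorem \ref{main}) that, for all sufficiently small $\eps$,
\begin{equation}\label{phase}
\frac{\log p_+(s,d,\eps)}{\log(1/\eps)}=
\begin{cases}
(d-1)/s+o(1) & \text{if } s\le2 \text{ or } d=2,\\
d/s-1/s^2+O(1/d) & \text{if } 2<s\le3,\\
d/s-(4-s)/s^2+O(1/d) & \text{if } 3\le s\le4,\\
d/4+O(1) & \text{if } s>4.
\end{cases}
\end{equation}
Here $o(1)$ refers to $\eps\to0$, and the constants in $O(\cdot)$ depend only on $s$. For images, positivity costs only a constant factor, whatever the smoothness. In high dimension, the price $p_+/p_\pm$ has the limiting exponent
\[
\max(s-1,\,2s-4)/s^2\qquad(2<s\le4).
\]
This exponent jumps from $0$ to $1/4$ at $s=2$, falls to $2/9$ at $s=3$ and returns to $1/4$ at $s=4$. For $s>4$ the exponent of the price grows linearly with $d$. We also show that images are exceptional: in every dimension $d\ge3$, some polynomial needs a positive power of $1/\eps$ terms.

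The upper bounds start from the splitting of a non-negative function into squares, due to Fefferman and Phong \cite{FP}. We stop this splitting at a prescribed scale and treat the squares and the remainder on two different meshes. The lower bounds rest on a Harnack inequality, which says that a convolution of two smooth probability densities cannot have a sharp dip. A random construction then prevents different parts of the data from sharing tensor products. Our lower bounds concern the uniform norm, and for fixed $d\ge3$ and $s>2$ we do not determine the exact exponent.

Section \ref{sec2} contains the upper bounds in general dimension, and section \ref{sec3} the MLA for images. The lower bounds are proved in section \ref{sec4}. In section \ref{sec5} we combine them into an optimal choice of $p$ and give applications. Unless otherwise stated, the positive constants $c$ and $C$ depend only on $s$ and $d$.

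\section{A non-negative factorization using local squares}\label{sec2}

We shall often use that the product of two positive products is a positive product. In particular, an approximation on an axis-parallel box can be extended by zero without adding terms.

\subsection{Factorizations of squares}

The first lemma is a $d$-variable form of the logarithmic constructions in \cite{BTN,Hru}.

\begin{Lemma}\label{fold}
Let $t(x)=y_1(x_1)+\dots+y_d(x_d)$ satisfy $|t|\le B$ on a box, and let $0<\delta\le B$. On this box, $t^2$ is within $\delta^2$ of a sum of at most $C\log(2B/\delta)$ positive products.
\end{Lemma}

\begin{proof}
For $h>0$, let $n_h\in[-3d,3d)$ be the residue of $\sum_i\lfloor y_i/h\rfloor$ modulo $6d$. With $\{\cdot\}$ denoting the fractional part, put
\[
T_h=h\Big(n_h+\sum_i\{y_i/h\}\Big)\ \text{ if } |n_h|\le2d,\qquad T_h=dh\ \text{ otherwise}.
\]
Then $|T_h|\le3dh$ and $T_B=t$. By telescoping over $h=3^{-j}B$, it suffices to write $T_{3h}^2-T_h^2$ as a sum of $C$ positive products.

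Fix the residue of each $\lfloor y_i/h\rfloor$ modulo $18d$. This partitions the box into at most $(18d)^d$ product sets. On each of them $T_{3h}$ and $T_h$ are affine functions of the numbers $\theta_i=\{y_i/h\}$. We claim that either these affine functions coincide, or $\pm T_{3h}\ge|T_h|$ for all $\theta\in[0,1]^d$ with a fixed sign.

This is clear if $T_{3h}=3dh$. Otherwise $T_{3h}=h(n^*+\sum_i\theta_i)$ for an integer $n^*\equiv n_h \pmod{6d}$. If $|n_h|>2d$, then $|n^*|>2d$, so $|T_{3h}|\ge dh=T_h$. If $|n_h|\le2d$, then either $n^*=n_h$, or $|n^*|\ge4d$ and $|T_{3h}|\ge3dh$. This proves the claim.

Thus $T_{3h}^2-T_h^2$ is zero or a product of two affine functions that are non-negative on $[0,1]^d$. Each of these is a non-negative combination of $1$, the $\theta_i$ and the $1-\theta_i$.
\end{proof}

Next we allow the zero set to be curved. A curved square is an average of flat squares up to a variance, and this variance is of order four.

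\begin{Lemma}\label{curved}
There is $\theta=\theta(d)\in(0,1/2]$ with the following property. Let $0<\sigma\le1$ and let $Q$ be an axis-parallel cube of diameter at most $\sigma$. Let $W$ and $Y$ be polynomials of degrees at most $3$ and $2$ such that, for some $w>0$ and $A,B\ge1$,
\[
|W-w|\le\theta w,\qquad w|\nabla^2Y|^2\le A,\qquad wY^2\le B\qquad\text{on } Q .
\]
Then $WY^2$ is within $CA\sigma^4$ on $Q$ of a sum of $C\log(2B/\sigma)$ positive products.
\end{Lemma}

\begin{proof}
Let $B_j$ be the tensor Bernstein polynomials on $Q$ of degree $3$ in each variable. They are positive products with sum $1$. The coefficients of a polynomial in this basis are bounded by $C$ times its maximum modulus on $Q$. Hence $W$ has non-negative coefficients if $\theta$ is small.

Write $Y=\ell+e$, where $\ell$ is affine and $\sqrt w|e|\le C\sqrt A\sigma^2$ on $Q$, and expand $e=\sum_je_jB_j$. Then
\[
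\sum_jB_j(\ell+e_j)^2=Y^2+\sum_jB_j(e_j-e)^2,
\]
and the last sum is at most $CA\sigma^4/w$. Apply Lemma \ref{fold} to each $\sqrt w(\ell+e_j)$ with $\delta=\sqrt A\sigma^2$, multiply by $B_jW/w$, and add.
\end{proof}

\subsection{A local splitting of non-negative functions}

The induction on the dimension in the next proof follows \cite{FP}; see also \cite{Bony}. We need the squares to be polynomials. The remainder must have a small negative part, but need not itself be small. Let $D_\sigma$ denote the closed ball of radius $\sigma$ about the origin.

\begin{Lemma}\label{split}
Let $2<s\le4$, $0\le n\le d$ and $0<\sigma\le1$. Let $f\ge0$ on $\R^n$ satisfy $[f]_s\le1$. Then $f=\sum_jW_jY_j^2+R$ on $D_\sigma$, with at most $n$ terms in the sum, where:
\begin{enumerate}
\item[(a)] $W_j$ and $Y_j$ are polynomials of degrees at most $3$ and $2$, and for some $w_j>0$ we have $|W_j-w_j|\le\theta w_j$ and $w_j|\nabla^2Y_j|^2\le C$;
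\item[(b)] $R\ge-C\sigma^{2s-2}$;
\item[(c)] $R$ is within $C\sigma^2$ of an affine function.
\end{enumerate}
\end{Lemma}

\begin{proof}
We use induction on $n$, taking $R=f$ when $n=0$. We first note a consequence of positivity. If $g\ge0$ and $[g]_s\le1$, then the Taylor polynomial of $g$ at $0$ is at least $-C$ on $D_1$. Comparing $x$ with $-x$ bounds its odd part by its even part plus $C$. Therefore
\begin{equation}\label{even}
\|g\|_{C^s(D_1)}\le C\big(1+g(0)+|\nabla^2g(0)|\big),
\end{equation}
where $|\cdot|$ is the operator norm.

Put $\rho=\max(f(0)^{1/s},|\nabla^2f(0)|^{1/(s-2)})$, and let $\rho_0$ be a large constant, to be chosen last. If $\rho\le\rho_0$, then $R=f$ works by \eqref{even}. Otherwise set
\[
g(x)=\rho^{-s}f(\rho x),\qquad \tau=\sigma/\rho\le1/\rho_0 .
\]
Then $\|g\|_{C^s(D_1)}\le C$, and we must decompose $g$ on $D_\tau$. Remainders are multiplied by $\rho^s$ when we return to $f$. Let $c_0>0$ be a small constant.

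\emph{Case 1: $g(0)\ge c_0$.} Let $W$ be the Taylor polynomial of $g$ minus $C\tau^s$, so that $0\le g-W\le2C\tau^s$ on $D_\tau$. For large $\rho_0$ we have $|W-g(0)|\le\theta g(0)$. We take $Y=1$. The remainder for $f$ lies between $0$ and $2C\sigma^s$.

\emph{Case 2: $g(0)<c_0$.} Now $|\nabla^2g(0)|=1$. For unit vectors $v$ and $0<r<1$, positivity gives
\[
r|\nabla g(0)|\le c_0+Cr^2,\qquad -r^2\partial_v^2g(0)\le 2c_0+Cr^s .
\]
For small $c_0$ it follows that $|\nabla g(0)|\le C\sqrt{c_0}$ and that $-1$ is not an eigenvalue of $\nabla^2g(0)$. The statement of the lemma is invariant under rotations, so we may assume $\partial_n^2g(0)=1$.

Write $x=(x',x_n)$. Choose $r_0$ with $\partial_n^2g\ge1/2$ for $|x'|,|x_n|\le r_0$. Then choose $r_1\le r_0$ and $c_0$ so that $|\partial_ng(x',0)|\le r_0/4$ for $|x'|\le r_1$. The equation $\partial_ng(x',\phi(x'))=0$ defines a function $\phi$ with $|\phi|\le r_0/2$, which is bounded in $C^{s-1}$. Set
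\[
g_1(x')=g(x',\phi(x'))\ge0,\qquad y=x_n-\phi(x').
\]
Since $\nabla g_1=(\nabla_{x'}g)(x',\phi(x'))$, the function $g_1$ is bounded in $C^s$. Taylor's formula gives
\[
G:=g-g_1=ay^2,\qquad a=\int_0^1(1-r)\,\partial_n^2g(x',\phi+ry)\,dr ,
\]
where $a\ge1/4$ is bounded in $C^{s-2}$. Let $\chi\ge0$ be a fixed smooth cut-off, supported in $|x'|<r_1$ and equal to $1$ for $|x'|\le r_1/2$. The induction hypothesis applies to a fixed multiple of $\rho^s(\chi g_1)(\cdot/\rho)$. It remains to treat $G$.

Suppose that $|y(0)|\ge K\tau$ for a large constant $K$. As $\nabla G$ vanishes where $y=0$, we have $|\nabla G(0)|\le C|y(0)|$, while $G(0)\ge y(0)^2/4$. The Taylor polynomial of $G$ minus $C\tau^s$ thus differs from $G(0)$ on $D_\tau$ by at most $C(|y(0)|\tau+\tau^2)\le\theta G(0)$. We conclude as in Case 1.

Otherwise $|y|\le C\tau$ on $D_\tau$. The Taylor polynomials $Y$ of $y$ and $\tilde a$ of $a$ have degrees at most $2$ and $1$, and
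\[
|y-Y|\le C\tau^{s-1},\qquad |a-\tilde a|\le C\tau^{s-2}\le\lambda:=C\rho^{2-s}.
\]
Put $W=\tilde a-2\lambda\le a-\lambda$. For large $\rho_0$ we have $|W-a(0)|\le\theta a(0)$. Young's inequality gives
\[
(a-\lambda)Y^2\le ay^2+a^2\lambda^{-1}(y-Y)^2 .
\]
Consequently
\[
\rho^s(G-WY^2)\ge-C\rho^{2s-2}\tau^{2s-2}=-C\sigma^{2s-2},
\]
and also
\[
\rho^s|G-WY^2|\le C\rho^s(\lambda\tau^2+\tau^s)\le C\sigma^2 .
\]
The corresponding term of $f$ is $\rho^sW(x/\rho)Y(x/\rho)^2$. For it the last quantity in (a) is at most $C\rho^{s-4}$, which is bounded because $s\le4$.
\end{proof}

\subsection{An optimal choice of the two meshes}

Let $f\in\F^s_d$ with $2<s\le4$, and put $\gamma=\min(s-1,2)$. We claim that, for all $0<L,\sigma\le1$,
\begin{equation}\label{two}
p_+\big(f,\,CL^s\sigma^{2\gamma}\big)\le C(L\sigma)^{-d}\log\frac2{L\sigma}+C(L\sigma^\gamma)^{-(d-1)} .
\end{equation}

Partition $[0,1]^d$ into congruent cubes $Q$ with centres $x_Q$, diameter at most $L\sigma$ and side comparable to $L\sigma$. Apply Lemma \ref{split} to $L^{-s}f(x_Q+Lx)$. By (b), each term $W_jY_j^2$ is at most $CL^{-s}$. Lemma \ref{curved} approximates it within $C\sigma^4\le C\sigma^{2\gamma}$. Summing over the cubes accounts for the first term in \eqref{two}.

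The remainder is a polynomial of degree at most $7$ plus a Taylor remainder. The latter has size at most $C\sigma^s$ and Hessian at most $C\sigma^{s-2}$. By (c) and the equivalence of norms on polynomials, the Hessian of the whole remainder is bounded by $C$. In the original variables we obtain a function $R$ such that, on each $Q$,
\[
|\nabla^2R|\le CL^{s-2},\qquad R\ge-CL^s\sigma^{2\gamma}.
\]
Refine the mesh in $x'=(x_1,\dots,x_{d-1})$ to a side comparable to $L\sigma^\gamma$. Over each of the resulting small cubes use
\begin{equation}\label{interp}
\sum_v b_v(x')\max\big(R(v,x_d),0\big).
\end{equation}
Here $v$ runs over its vertices, the $b_v$ are the multilinear nodal functions, and the values of $R$ are taken from within the relevant $Q$. These $2^{d-1}$ positive products serve the whole column $0\le x_d\le1$, with error at most $CL^s\sigma^{2\gamma}$. This proves \eqref{two}.

Balancing the two terms leads to the exponent
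\begin{equation}\label{kappa}
\kappa(s,d):=\frac ds-\frac{\nu}{s^2},\qquad \nu:=\min(1,4-s)=\frac{2\gamma-s}{\gamma-1}.
\end{equation}

\begin{Theorem}\label{upper}
Let $d\ge2$ and $0<\eps\le1/2$. If $s\le2$, then $p_+(s,d,\eps)\le C\eps^{-(d-1)/s}$. If $2<s\le4$, then
\[
p_+(s,d,\eps)\le C\eps^{-\kappa(s,d)}\log(1/\eps).
\]
\end{Theorem}

\begin{proof}
For $s\le2$, apply \eqref{interp} directly to $f$ on a mesh of side comparable to $\eps^{1/s}$.

Let $2<s\le4$. If $\gamma(d-1)\ge d$, take $L=\sigma^{\gamma(d-1)-d}$ in \eqref{two}, so that the two powers on the right coincide. Choosing $CL^s\sigma^{2\gamma}=\eps$ gives the exponent
\[
\frac{d(d-1)}{s(d-1)+\nu}=\frac ds-\frac{\nu}{s}\cdot\frac{d}{s(d-1)+\nu}\le\kappa(s,d).
\]
If $\gamma(d-1)<d$, then $s<3$ and $s(d-1)+1<2d$. The displayed exponent then exceeds $(d-1)/2$, so the bound for $s=2$ suffices.
\end{proof}

\section{Multi-level analysis (MLA) of non-negative images}\label{sec3}

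In this section $s=k+\alpha$ is arbitrary. In the MLA of \cite{CIZ}, an averaged image is factorized at each level. We instead remove at each level a non-negative piecewise polynomial that lies below the current residual. This resembles recursive underapproximation \cite{GG2}. The following lemma shows that it can be done with full order of accuracy.

\begin{Lemma}\label{sandwich}
Let $g\ge0$ satisfy $[g]_s\le1$ on a closed interval $I$. There is a polynomial $P$ of degree at most $k$ with $0\le P\le g\le P+|I|^s$ on $I$.
\end{Lemma}

\begin{proof}
Put $\eta=|I|^s$. For each $x$, the condition $\max(0,g(x)-\eta)\le P(x)\le g(x)$ defines a closed convex subset of $\R^{k+1}$. Any $k+1$ distinct points give a bounded intersection. By Helly's theorem and compactness, it suffices to satisfy the conditions at $k+2$ distinct points $x_i$.

Values $z_i$ at these points come from a polynomial of degree at most $k$ exactly when $\sum_i\lambda_iz_i=0$, where $\lambda_i=\prod_{j\ne i}(x_i-x_j)^{-1}$. Changing the sign of all $\lambda_i$ if necessary, assume $\Lambda:=\sum_i\lambda_ig(x_i)\ge0$.

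Let $e$ be $g$ minus its interpolant at all the points except $x_i$. By Rolle's theorem each of $e,e',\dots,e^{(k)}$ has a zero, so $|e|\le\eta$. Hence $\Lambda\le|\lambda_i|\eta$ for every $i$.

Set $z_i=\max(0,g(x_i)-\eta)$ if $\lambda_i>0$, and $z_i=g(x_i)$ otherwise. Either some value has been lowered by $\eta$, or all $z_i$ with $\lambda_i>0$ vanish. In both cases $\sum_i\lambda_iz_i\le0$. A suitable convex combination of $(z_i)$ and $(g(x_i))$ therefore satisfies all the conditions.
\end{proof}

The next lemma uses the product construction of \cite{BFMP}.

\begin{Lemma}\label{dict}
For $0<\eta\le1$ there is a family of at most $C(1+\log(1/\eta))^k$ non-negative functions on $[0,1]$ with the following property. Every polynomial $P$ of degree at most $k$ that is non-negative on $[0,1]$ is within $C\eta\|P\|_\infty$ of a non-negative combination of them.
\end{Lemma}

\begin{proof}
Factoring $P$ over $\R$ and expanding writes it as a sum of at most $C$ polynomials
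\[
\lambda\,x^i(1-x)^j\prod_l(x-a_l)^2,\qquad \lambda\ge0,\quad a_l\in[0,1],
\]
of degree at most $k$. Each lies between $0$ and $P$ and has leading coefficient $\pm\lambda$, so $\lambda\le C\|P\|_\infty$. Apply Lemma \ref{fold} to $t(x,a)=x-a$. It gives $C(1+\log(1/\eta))$ non-negative functions of $x$, independent of $a$, whose non-negative combinations approximate every $(x-a)^2$ within $\eta$. Take all products of at most $k$ of these, multiplied by $x^i(1-x)^j$ with $i+j\le k$.
\end{proof}

The logarithms disappear when the accuracy is distributed over the levels.

\begin{Theorem}\label{mla}
For every $s>0$ and $p\ge1$ there are functions $u_1,\dots,u_p\ge0$ on $[0,1]$ such that every $g\ge0$ with $\|g\|_{C^s[0,1]}\le1$ is within $Cp^{-s}$ of a non-negative combination of them. In particular, $p_+(s,2,\eps)\le C\eps^{-1/s}$.
\end{Theorem}

\begin{proof}
Start with the residual $g$. For $l=0,\dots,n$, apply Lemma \ref{sandwich} to the residual on each dyadic interval of length $2^{-l}$, and subtract the resulting piecewise polynomial $P_l$. Subtracting a polynomial of degree at most $k$ does not change $[\,\cdot\,]_s$ on an interval. Hence
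\[
0\le g-\sum_{l=0}^nP_l\le2^{-ns},\qquad 0\le P_l\le2^{-(l-1)s}.
\]
On each interval of level $l$ use a rescaled copy of the family in Lemma \ref{dict}, with $\eta=2^{-(s+1)(n-l)}$. The total error is at most
\[
2^{-ns}+C\sum_{l=0}^n2^{-ns}2^{-(n-l)}\le C2^{-ns}.
\]
The number of functions is at most $C\sum_l2^l(1+n-l)^k\le C2^n$, and they do not depend on $g$. This proves the first assertion. For the second, apply it to each $f(\cdot,x_2)$.
\end{proof}

\section{Lower bounds for non-negative factorizations}\label{sec4}

We use the hyperplane separation method from communication and extension complexity \cite{Raz,Rot}. Given a uniform grid on a cube, a \emph{grid product set} is a set $A_1\times\dots\times A_d$ in which each $A_i$ is a union of grid intervals.

\begin{Lemma}\label{dual}
Let $F\ge0$ oscillate by at most $\eps$ on each grid cube, and let $w$ be integrable with $\int_Aw\le\Gamma$ for all grid product sets $A$. If $F$ is within $\eps$ of a sum of $p$ positive products, then
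\[
\int Fw-2\eps\int|w|\le p\,(\|F\|_\infty+\eps)\,\Gamma .
\]
\end{Lemma}

\begin{proof}
Replace each factor on each grid interval by its value at one point. The error becomes at most $2\eps$, and every term is bounded by $\|F\|_\infty+\eps$. Writing each factor as an integral over its superlevel sets shows that a term is its maximum times an average of indicators of grid product sets. Now integrate against $w$.
\end{proof}

\subsection{A Harnack inequality for product sets}

Fix $\delta,\beta\in(0,1)$. We call a real random variable with characteristic function $\varphi$ \emph{smooth} if
\[
J:=\int_\R|\varphi(\lambda)|\min(1,|\delta\lambda|^d)\,d\lambda\le\beta ,
\]
and \emph{rough} otherwise. Adding an independent variable preserves smoothness.

\begin{Lemma}\label{harnack}
There is $H=H(d)\ge1$ such that the density $g$ of a sum of two independent smooth variables satisfies
\begin{equation}\label{H}
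g(z)\le H\big(g(z')+\beta\big)\qquad\text{whenever } |z-z'|\le\delta .
\end{equation}
\end{Lemma}

\begin{proof}
A smooth variable has a continuous density. On every interval of length $3\delta$, this density is within $C\beta$ of a polynomial of degree less than $d$. To see this, discard the frequencies $|\lambda|>1/\delta$ in the inversion formula and expand the rest by Taylor's formula.

After a reflection and a translation, we have to compare $\int g_1(x+h)g_2(x)\,dx$ with $\int g_1g_2$, where $g_1,g_2$ are two such densities and $|h|\le\delta$. Partition $\R$ into intervals $I$ of length $\delta$, and let $M_j$ be the maximum of $g_j$ on the concentric interval $3I$. By the Remez inequality, a polynomial $P$ of degree less than $d$ satisfies $|P|\ge c\max_{3I}|P|$ on at least two thirds of $I$. So there is $C_1$ such that $M_j\ge C_1\beta$ implies $g_j\ge cM_j/2$ on two thirds of $I$.

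If both $M_j\ge C_1\beta$, these two subsets overlap in a third of $I$, and
\[
\int_Ig_1(x+h)g_2(x)\,dx\le\delta M_1M_2\le C\int_Ig_1g_2 .
\]
Otherwise the left side is at most $C_1\beta\int_I(g_1(x+h)+g_2(x))\,dx$. Summing over $I$ proves \eqref{H}.
\end{proof}

Put $m=\lfloor d/2\rfloor$ and
\[
q(x)=x_1x_2+x_3x_4+\dots+x_{2m-1}x_{2m}.
\]
Fix $b\in\{0,1\}$. A measurable product set $A\subset[0,1]^d$ is \emph{regular} for $\omega\in\R^d$ if it is null, or if $bq(x)+\omega\cdot x$ has a density satisfying \eqref{H} when $x$ is uniform on $A$. The next lemma shows that irregular sets are small, or are irregular for few $\omega$.

\begin{Lemma}\label{regular}
Let $d\ge6$, fix an index $i$, and let $A'=\prod_{j\ne i}A_j\subset[0,1]^{d-1}$. There is a set $\Omega=\Omega(i,A')\subset\R^d$ such that $\prod_{j=1}^dA_j$ is regular for all $\omega\notin\Omega$ and all measurable $A_i\subset[0,1]$. Moreover:
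\begin{enumerate}
\item[(a)] $|A'|\,\big|\Omega\cap[1,2]^d\big|\le C\delta^{d-9}\beta^{-4}$;
\item[(b)] if $b=1$ and $\Omega\ne\emptyset$, then $|A'|\le C\delta^{(d-13)/2}\beta^{-4}$.
\end{enumerate}
\end{Lemma}

\begin{proof}
We may assume $|A'|>0$. Number the pairs $(x_{2l-1},x_{2l})$ that do not contain $x_i$ from $1$ to $m'$, where $m'\ge(d-3)/2$. A group of pairs is called smooth or rough according to its contribution to $bq+\omega\cdot x$. Different pairs give independent contributions, and the empty group is rough.

Let $\Omega$ consist of those $\omega$ for which both $\{1,\dots,l-1\}$ and $\{l+1,\dots,m'\}$ are rough for some $1\le l\le m'$. If $\omega\notin\Omega$, take the largest $l\le m'$ with $\{1,\dots,l-1\}$ rough. Then $\{l+1,\dots,m'\}$ is smooth. Hence $l<m'$, and $\{1,\dots,l\}$ is smooth too. Add the contribution of the unused variables to either group. Lemma \ref{harnack} gives regularity.

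Consider a group of $j$ pairs whose variables range over a product set of measure $\mu$. Let $\omega$ be uniform on $[1,2]^d$. Plancherel's theorem in $\omega$ gives
\[
\mathbb E_\omega|\varphi(\lambda)|^2\le(2\pi/|\lambda|)^{2j}\mu^{-1}.
\]
For $j\ge2$, Minkowski's inequality yields $(\mathbb E J^2)^{1/2}\le C\delta^{j-1}\mu^{-1/2}$. So the group is rough with probability at most $C\delta^{2j-2}\beta^{-2}\mu^{-1}$. This bound is trivially true for $j\le1$.

The two groups in the definition of $\Omega$ involve independent components of $\omega$. Their sizes and measures satisfy
\begin{equation}\label{groups}
j_1+j_2\ge(d-5)/2,\qquad \mu_1\mu_2\ge|A'| .
\end{equation}
Multiplying the two probabilities and summing over $l$ proves (a).

For (b), the Cauchy--Schwarz inequality and Plancherel's theorem give the standard estimate
\[
\Big|\int_{S\times S'}e^{\mathrm i\lambda(xy+\omega_1x+\omega_2y)}\,dx\,dy\Big|\le\Big(\frac{2\pi|S||S'|}{|\lambda|}\Big)^{1/2}.
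\]
Thus $|\varphi(\lambda)|\le C|\lambda|^{-j/2}\mu^{-1/2}$ for every $\omega$, and $J\le C\delta^{j/2-1}\mu^{-1/2}$ if $j\ge3$. A rough group therefore has $\mu\le C\delta^{j-2}\beta^{-2}$, which is trivially true for $j\le2$. Now use \eqref{groups}.
\end{proof}

Let $\delta_0=c_1\delta$, where $c_1\in(0,1/2)$ is a small constant. Let $K_0$ and $K_1$ be the indicators of $[0,\delta_0]$ and $[\delta/2,\delta/2+\delta_0]$. If $A$ is regular for $\omega$ and $t=bq+\omega\cdot x-z$ with $z\in\R$, then integration of \eqref{H} gives
\begin{equation}\label{test}
\int_A\big(K_1(t)-HK_0(t)-H\beta\delta_0\big)\,dx\le0 .
\end{equation}

\subsection{Saturation for polynomial data}

The polynomial in the next theorem is exactly a sum of at most $(m+1)^2$ signed tensor products.

\begin{Theorem}\label{poly}
For $d\ge6$ and all sufficiently small $\eps$,
\[
p_+\big((q-1)^2,\eps\big)\ge c\,\eps^{-(d-35)/4}.
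\]
\end{Theorem}

\begin{proof}
Take $t=q-1$ and $\beta=\delta_0^2$, and let $w\le1$ be the integrand in \eqref{test}. For $x$ uniform on $[0,1]^d$, the variable $q$ is a sum of $m\ge3$ independent variables with density $-\log r$ on $(0,1)$. So the density of $t$ is continuous and positive at $0$. For small $c_1$ and $\delta$ we get
\[
\int t^2w\ge c\delta_0\delta^2-C\delta_0^3\ge\tfrac12c\delta_0\delta^2,\qquad \int|w|\le C\delta_0 .
\]
By \eqref{test} and Lemma \ref{regular}(b), $\int_Aw\le C\delta^{(d-29)/2}$ for every product set $A$. Apply Lemma \ref{dual} on a sufficiently fine grid, with $\eps$ a small multiple of $\delta^2$. It gives $p\ge c\delta^{3-(d-29)/2}$.
\end{proof}

A power of $1/\eps$ is already necessary for three variables. We use a smoothing inequality originating with Bourgain \cite{Bou}; the following form is a consequence of \cite[Theorem 5]{CDR}. For each $\zeta\in C_c^\infty(\R\times(0,\infty))$ there are $C$ and $\eta\in(0,1]$ such that
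\begin{equation}\label{bourgain}
\Big|\iint g_1(x)g_2(x+r)g_3(x+r^2)\zeta(x,r)\,dx\,dr\Big|\le C\|g_1\|_{L^\infty}\|g_2\|_{L^2}\|g_3\|_{H^{-\eta}} .
\end{equation}

\begin{Theorem}\label{three}
Let $f=(x_3-x_1-(x_2-x_1)^2)^2$. There is an absolute constant $c_*>0$ such that $p_+(f,\eps)\ge\eps^{-c_*}$ for all sufficiently small $\eps$.
\end{Theorem}

\begin{proof}
Fix $\zeta\ge0$ with integral $1$ and support in $(0,1/4)^2$. For a product set $A\subset[0,1]^3$ and $0\le\tau\le1/4$ put
\[
\Phi_A(\tau)=\iint1_A(x,\,x+r,\,x+r^2+\tau)\,\zeta(x,r)\,dx\,dr .
\]
Taking $g_3=1_{A_3}(\cdot+\tau)-1_{A_3}$ in \eqref{bourgain} gives $|\Phi_A(\tau)-\Phi_A(0)|\le C\tau^\eta$.

Let $S$ be a sum of $p$ positive products within $\eps$ of $f$. We may assume that the factors are step functions bounded by $C$. Round each factor down to a power of two, and replace values below a small multiple of $\eps/p$ by zero. This gives $S'=\sum_l\lambda_l1_{A_l}$, with $\lambda_l>0$ and at most $Cp\log^3(p/\eps)$ product sets $A_l$, such that $S'\le S\le8S'+\eps$.

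Take $\tau^2=20\eps$. On the surface defining $\Phi(\tau)$ we have $f=\tau^2$, so only sets with $\lambda_l\le21\eps$ meet it. On the surface defining $\Phi(0)$ we have $S'\le\eps$. Therefore
\[
\tfrac94\eps\le\sum_{\lambda_l\le21\eps}\lambda_l\Phi_{A_l}(\tau)\le\eps+C\eps\,\tau^\eta\,p\log^3(p/\eps).
\]
The assertion follows with $c_*=\eta/3$.
\end{proof}

\subsection{Random data of finite smoothness}

We now show that $\kappa(s,d)$ is optimal up to $O(1/d)$. Let $2<s\le4$ and $d\ge6$. The data will consist of many blocks, each with its own zero surface. For $s\ge3$ these surfaces are quadrics, and for $s<3$ they are roughened hyperplanes. The parameters are
\begin{equation}\label{par}
\begin{array}{lllll}
3\le s\le4: & b=1, & M=1, & \delta\text{ small}, & n=\lceil\delta^{-d/2}\rceil,\\[2pt]
2<s<3: & b=0, & M\text{ a large integer}, & \delta=M^{2-s}, & n=\lceil\delta^{-d}\rceil .
\end{array}
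\end{equation}
In both cases put
\[
Z=M/\delta,\qquad \beta=Z^{-4},\qquad G=\lceil Z^3\rceil .
\]
We write $X\lessapprox Y$ if $X\le Z^KY$ for an \emph{absolute} constant $K$, once $\delta$ is small enough in terms of $s$ and $d$. This notation absorbs constants and powers of $\log Z$, even those depending on $d$.

We work on $[0,4Mn]^d$ with the grid of mesh $1/G$. The \emph{basic intervals} are $4Mi+2j+[0,1]$, for integers $0\le i<n$ and $0\le j<M$. A \emph{cell} is a product of $d$ basic intervals. The \emph{block} $a\in\{0,\dots,n-1\}^d$ is $4Ma+[0,2M]^d$, and it contains $M^d$ cells. A \emph{line} is the set of $nM$ cells obtained by fixing the basic intervals in all directions but one.

To block $a$ we attach the function
\[
t_a(4Ma+x)=bq(x)+\omega_a\cdot x-z_a,\qquad \omega_a\in[1,2]^d .
\]
Since $M=1$ or $b=0$, it equals $bq(x)+\omega_a\cdot x$ plus a constant in the local coordinates of each cell of the block. Thus Lemma \ref{regular} applies in every cell. Given a product set $A$, call a cell $Q$ of block $a$ \emph{irregular} if $A\cap Q$, in these coordinates, is not regular for $\omega_a$.

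\begin{Lemma}\label{lines}
The $\omega_a$ can be chosen so that, for every grid product set $A$ and every line,
\[
\sum_{Q\text{ irregular in the line}}|A\cap Q|\lessapprox\delta^{bd/2}.
\]
\end{Lemma}

\begin{proof}
Choose the $\omega_a$ independently and uniformly. Fix a direction $i$, a row of $n$ blocks in that direction, and a grid product set $A'\subset[0,1]^{d-1}$. Put $\Omega=\Omega(i,A')\cap[1,2]^d$. The number $X$ of blocks in the row with $\omega_a\in\Omega$ satisfies $\mathbb Ee^X\le e^{2n|\Omega|}$. Hence
\[
\mathbb P\big(X>2n|\Omega|+2dG\big)\le e^{-2dG}.
\]
There are at most $dn^{d-1}2^{dG}$ choices of direction, row and $A'$. Since $\log n\le C\log Z$, with positive probability none of these events occurs.

Along a line in direction $i$, all the sets $A\cap Q$ have the same transverse factor $A'$, and $|A\cap Q|\le|A'|$. The sum in the lemma is zero if $\Omega=\emptyset$. Otherwise it is at most
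\[
M|A'|\big(2n|\Omega|+2dG\big)\lessapprox n\delta^d+\delta^{bd/2},
\]
by Lemma \ref{regular} and $|A'|\le1$. Finally $n\delta^d\le2\delta^{bd/2}$ by \eqref{par}.
\end{proof}

Fix such $\omega_a$. On the cells of a block, $t_a+z_a$ takes values in $[0,5dM]$. By averaging, we can choose $z_a\in[-1,5dM]$ so that
\begin{equation}\label{mass1}
\sum_{Q\text{ in block }a}\int_QK_1(t_a)\ge c\,\delta_0M^{d-1}.
\end{equation}
Since $\partial_1t_a\ge1$ on the block, we also have
\begin{equation}\label{mass2}
\sum_{Q\text{ in block }a}\int_Q\big(K_0(t_a)+K_1(t_a)\big)\le C\delta_0M^{d-1}.
\end{equation}
Next give each cell a label $\xi_Q\in\{0,1\}$. The label $1$ will mean that the zero surface is moved from $t_a=0$ to $t_a=\delta/2$ in that cell. Define $w=0$ outside the cells, and on a cell $Q$ of block $a$ put
\[
w=\begin{cases}
K_1(t_a)-HK_0(t_a)-H\beta\delta_0&\text{if }\xi_Q=0,\\
-2K_1(t_a)-H\beta\delta_0&\text{if }\xi_Q=1 .
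\end{cases}
\]

\begin{Lemma}\label{labels}
The labels can be chosen so that:
\begin{enumerate}
\item[(a)] the cells with label $0$ carry at least half of $\sum_Q\int_QK_1(t_a)$;
\item[(b)] $\int_Aw\lessapprox\delta^{bd/2}$ for every grid product set $A$.
\end{enumerate}
\end{Lemma}

\begin{proof}
Choose the labels independently and uniformly. By symmetry, (a) has probability at least $1/2$.

For (b) we may assume that each $A_i$ lies in the union of the basic intervals. Sort these intervals $I$ by the dyadic size of $|A_i\cap I|$. This splits $A$ into at most $(2+\log_2G)^d\lessapprox1$ product sets. It therefore suffices to treat \emph{uniform} sets. By this we mean that, for each $i$, all nonzero lengths $|A_i\cap I|$ lie in one interval $(\alpha_i/2,\alpha_i]$, with $\alpha_i$ a power of two.

For a non-empty uniform set, let $N_i$ be the number of basic intervals with $|A_i\cap I|>0$. Put $N=\max_iN_i$ and $\mu=\prod_i\alpha_i$. The numbers $m_Q=\int_{A\cap Q}K_1(t_a)$ lie in $[0,\mu]$, and
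\begin{equation}\label{drift}
\int_Aw\le X_A-H\beta\delta_0\,2^{-d}\mu\prod_iN_i,\qquad X_A:=\sum_Q(1-3\xi_Q)m_Q .
\end{equation}
We have $(e^u+e^{-2u})/2\le1$ for $0\le u\le1/3$. Hence $\mathbb E\exp(X_A/(3\mu))\le1$, and
\[
\mathbb P(X_A>6dGN\mu)\le e^{-2dGN}.
\]
The number of sets with a given $N$ is at most $((nM+1)2^G)^{dN}$, which is at most $e^{dGN}$ for small $\delta$. Since $\sum_{N\ge1}e^{-dGN}<1/2$, some choice of labels satisfies both (a) and $X_A\le6dGN\mu$ for all uniform $A$.

With this choice, \eqref{drift} shows that $\int_Aw>0$ forces $N^{-1}\prod_iN_i\lessapprox1$. Then $A$ is covered by $\lessapprox1$ parallel lines. A cell that is not irregular contributes at most zero to $\int_Aw$, by \eqref{test} or because $w\le0$ there. An irregular cell contributes at most $|A\cap Q|$. So (b) follows from Lemma \ref{lines}.
\end{proof}

It remains to construct the data and to check its smoothness.

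\begin{Theorem}\label{lower}
For $2<s\le4$ there is a constant $C_s$, independent of $d$, such that
\[
p_+(s,d,\eps)\ge\eps^{-\kappa(s,d)+C_s/d}
\]
for every $d\ge2$ and all sufficiently small $\eps$.
\end{Theorem}

\begin{proof}
By enlarging $C_s$ we may assume $d\ge6$. Let $\chi\ge0$ be smooth, equal to $1$ on $[0,2]^d$ and supported in $(-1,3)^d$. For each cell $Q$, let $\psi_Q$ be a translate of a fixed smooth bump, equal to $1$ on $Q$ and supported in the open concentric cube of side $2$. Let $\Psi_a=\sum\xi_Q\psi_Q$, where the sum is over those cells of block $a$ with $\min_Q|t_a|\le1$. Define
\[
F(x)=\sum_a\chi\Big(\frac{x-4Ma}{M}\Big)\Big(t_a(x)-\frac\delta2\Psi_a(x)\Big)^2\ge0 .
\]
The summands have disjoint supports. The terms $\chi t_a^2$ have derivatives of order $j\le4$ bounded by $CM^{2-j}$. Since $|t_a|\le C$ on the support of $\Psi_a$, the other terms have all derivatives up to order four bounded by $C\delta$. As $\delta\le M^{2-s}$, we obtain
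\begin{equation}\label{norms}
\|F\|_\infty\le CM^2,\qquad \|\nabla F\|_\infty\le CM,\qquad [F]_s\le CM^{2-s}.
\end{equation}

On a cell with label $0$ we have $F\ge\delta^2/4$ where $K_1(t_a)=1$, and $F\le\delta_0^2$ where $K_0(t_a)=1$. On a cell with label $1$ we have $F\le\delta_0^2$ where $K_1(t_a)=1$. Put $V=\delta_0n^dM^{d-1}$. By \eqref{mass1}, \eqref{mass2} and Lemma \ref{labels}(a),
\[
\int Fw\ge V\big(c\delta^2-C\delta_0^2-C\beta M^3\big)\ge\tfrac12c\,V\delta^2,\qquad \int|w|\le CV,
\]
provided $c_1$ and then $\delta$ are small. Here we used $\beta M^3\le\delta^4$. The oscillation of $F$ on a grid cube is at most $CM/G\le C\delta^3$. Lemmas \ref{dual} and \ref{labels}(b) now show that, if $p$ positive products approximate $F$ within a small multiple of $\delta^2$, then
\begin{equation}\label{count}
(nM)^d\delta^{-bd/2}\lessapprox p .
\end{equation}

Set $f(x)=cM^{-2}n^{-s}F(4Mnx)$. By \eqref{norms} and interpolation of the intermediate derivatives, $f\in\F^s_d$ for small $c$. Thus \eqref{count} holds for $p=p_+(f,\eps)$ with $\eps=c'\delta^2M^{-2}n^{-s}$.

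If $3\le s\le4$, this gives
\[
\eps\asymp\delta^{sd/2+2},\qquad p\ge\delta^{-(d^2+d)/2+O(1)},
\]
and $\kappa(s,d)(sd/2+2)=(d^2+d)/2+O(1)$. If $2<s<3$, put $r=1/(s-2)$, so that $M=\delta^{-r}$. Then
\[
\eps\asymp\delta^{sd+2+2r},\qquad p\ge\delta^{-d^2-rd+O(1)},
\]
and $\kappa(s,d)(sd+2+2r)=d^2+rd+O(1)$, because $1+2r=sr$. All the $O(1)$ terms depend only on $s$. Dividing by the exponent of $\delta$ in $\eps$, which is at least $d$, gives the asserted bound. Consecutive integers $M$ give comparable values of $\eps$, so monotonicity extends the bound to all small $\eps$.
\end{proof}

\section{An optimal choice of $p$, and applications to images and mixture models}\label{sec5}

We first recall why
\begin{equation}\label{signed}
p_\pm(s,d,\eps)\asymp\eps^{-(d-1)/s}.
\end{equation}
The upper bound follows by piecewise Taylor expansion in $d-1$ variables. For the lower bound, add to the constant $1/2$ a total of $N^d$ disjoint bumps of heights $\pm cN^{-s}$. All $2^{N^d}$ such functions lie in $\F^s_d$. At the centres of the bumps, the values of a sum of $p$ tensor products minus $1/2$ are polynomials of degree $d$ in $v=pdN$ variables. If $v\le N^d$, they have at most $(4edN^d/v)^v$ strict sign patterns, by Warren's theorem \cite{War}. So an accuracy below $cN^{-s}$ requires $p\ge c'N^{d-1}$.

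Combining the preceding sections gives our main result.

\begin{Theorem}\label{main}
Let $d\ge2$ and $s>0$, and let $\eps$ be sufficiently small in terms of $s$ and $d$.
\begin{enumerate}
\item[(i)] If $s\le2$ or $d=2$, then $p_+(s,d,\eps)\asymp p_\pm(s,d,\eps)\asymp\eps^{-(d-1)/s}$.
\item[(ii)] If $2<s\le4$, then, with $C_s$ independent of $d$,
\[
\eps^{-\kappa+C_s/d}\le p_+(s,d,\eps)\le C\eps^{-\kappa}\log\frac1\eps,\qquad \kappa=\frac ds-\frac{\min(1,4-s)}{s^2}.
\]
\item[(iii)] If $s>4$, then
\[
\eps^{-d/4+9}\le p_+(s,d,\eps)\le C\eps^{-d/4}\log\frac1\eps .
\]
\item[(iv)] If $d\ge3$, then $p_+(s,d,\eps)\ge c\,\eps^{-c_*}$, with $c_*>0$ independent of $s$ and $d$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Part (i) follows from Theorems \ref{upper} and \ref{mla}, together with \eqref{signed} and $p_+\ge p_\pm$. Part (ii) combines Theorems \ref{upper} and \ref{lower}. The upper bound in (iii) is the case $s=4$ of (ii). The polynomials of Theorems \ref{poly} and \ref{three} belong to $\F^s_d$ after multiplication by a small constant and a non-negative cut-off equal to $1$ on $[0,1]^d$. This gives (iv) and the lower bound in (iii), the latter being trivial for $d<6$.
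\end{proof}

\textbf{Example 1}. Let $Y$ be an $N\times N$ image sampled from $f\in\F^s_2$. Theorem \ref{mla} gives $U,V\ge0$ with $p$ columns such that every entry of $Y-UV^T$ is at most $Cp^{-s}$ in modulus. The matrix $U$ does not depend on the image, and $C$ does not depend on $N$. The image may vanish along curves or on whole regions. Thus $p\asymp\eps^{-1/s}$ suffices at every resolution. If the penalty terms of \cite{CIZ} are omitted, the choice $p\sim\sqrt{N/\log N}$ made there achieves the accuracy $C(\log N/N)^{s/2}$.

\smallskip
\textbf{Example 2}. No such statement holds for three-dimensional images of high smoothness. The polynomial of Theorem \ref{three} is a finite sum of signed tensor products. Its non-negative approximations nevertheless converge no faster than a fixed power of $p$.

\smallskip
\textbf{Example 3}. Let $f$ be a probability density on $[0,1]^d$ with a non-negative $C^4$ extension to $\R^d$. Normalizing the approximation in Theorem \ref{upper} gives a mixture of $O(\eps^{-d/4}\log(1/\eps))$ product densities within $\eps$ of $f$, whereas multilinear interpolation uses the order $\eps^{-(d-1)/2}$. By Theorem \ref{poly}, the density proportional to $(x_1x_2+\dots+x_{2m-1}x_{2m}-1)^2$ needs at least $\eps^{-d/4+9}$ components, however they are chosen.

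\end{document}
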